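\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BQP}{P_{\textup{BQP}}}
\newcommand{\LOP}{P_{\textup{LO}}}

\begin{document}
\title{Boolean quadric polytopes are faces of linear\\ ordering polytopes on $8n/5+O(1)$ elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denote by $m(n)$ the least $m$ such that the Boolean quadric polytope $\BQP(n)$ is affinely equivalent to a face of the linear ordering polytope $\LOP(m)$. Maksimenko proved that $m(n)\le 2n$. We prove that $(1+\varepsilon)n\le m(n)<8n/5+7$ for all $n$, where $\varepsilon>0$ is an absolute constant that we do not compute. In contrast, $n+O(\sqrt n)$ elements suffice to obtain $\BQP(n)$ as a projection of a face.
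\end{abstract}

\section{Introduction}

Optimizing a quadratic function of $n$ binary variables amounts to linear optimization over the Boolean quadric polytope $\BQP(n)$~\cite{Padberg}. This polytope is affinely equivalent to the cut polytope of the complete graph on $n+1$ vertices, and the book~\cite{Deza} describes the geometry of both.

The linear ordering polytope $\LOP(m)$ plays the same role for the problem of ranking $m$ elements from weighted pairwise comparisons. For classical results on its edges and facets, see~\cite{Young,GJR}.

Boolean quadric polytopes occur as faces in many families of combinatorial polytopes~\cite{Maks16}. Such an embedding carries over the whole face lattice, which a representation as a projection need not do. Maksimenko~\cite{Maks17} found a face of $\LOP(2n)$ affinely equivalent to $\BQP(n)$. He encodes each variable by a pair of elements and reads the products of variables from comparisons between different pairs. To our knowledge, $2n$ has remained the best upper bound on the number of elements required. Comparing dimensions gives the lower bound $n+1$.

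We improve the coefficient of $n$ in both bounds. Fewer than $8n/5+7$ elements always suffice, and at least $(1+\varepsilon)n$ are necessary for some absolute constant $\varepsilon>0$. For projections of faces, the optimal number of elements turns out to be $(1+o(1))n$. The optimal coefficient for faces is not determined here.

\section{Main part}

We write $[n]=\{1,\dots,n\}$. As in~\cite{Maks17}, polytopes and their faces are identified with their vertex sets. Thus
\[
\BQP(n)=\{(x_ix_j)_{1\le i\le j\le n} : x\in\{0,1\}^n\}.
\]
The vertices of $\LOP(m)$ are the linear orders of an $m$-element set. The coordinate $y_{ab}=1-y_{ba}$ equals $1$ if $a$ precedes $b$, and $0$ otherwise. A \emph{projection} of a polytope is its image under an affine map. Let $m(n)$ be the least $m$ for which $\LOP(m)$ has a face affinely equivalent to $\BQP(n)$.

A function on a face $G$ is \emph{affine} if it is the restriction of an affine function of the coordinates. If such a function is nonnegative on $G$, or nonpositive on $G$, then its zero set is again a face (possibly empty). All our faces are obtained by repeating this operation.

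Suppose that functions $x_1,\dots,x_n\colon G\to\{0,1\}$ take all $2^n$ combinations of values, and that all $x_i$ and $x_ix_j$ are affine on $G$. Then $\BQP(n)$ is a projection of $G$. If, in addition, every coordinate of $G$ is a polynomial of degree at most two in the $x_i$, then this projection is an affine equivalence.

We now describe an encoding in which one element carries two bits. The ground set consists of three markers $\alpha,\beta,\gamma$ and a fixed \emph{list} of other elements. We write $a\prec b$ if $a$ is earlier than $b$ in the list. Let $G_0$ be the face $y_{\alpha\beta}=y_{\beta\gamma}=1$. In each order from $G_0$ the markers delimit four \emph{zones}. The zone of a list element $a$ is described by its two \emph{labels}
\[
s(a)=y_{\beta a},\qquad r(a)=y_{\alpha a}-y_{\gamma a},
\]
according to the following table:
\[
\begin{array}{c|ccccccc}
 & \text{zone 1}&\alpha&\text{zone 2}&\beta&\text{zone 3}&\gamma&\text{zone 4}\\ \hline
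(s,r)&(0,0)&&(0,1)&&(1,1)&&(1,0)
\end{array}
\]
Call an order \emph{sorted} if it agrees with the list inside zones 1 and 3 and reverses the list inside zones 2 and 4. Each assignment of labels belongs to exactly one sorted order. For $a\prec b$ put
\begin{equation}\label{eq:delta}
\delta_{ab}=y_{ab}-y_{a\alpha}-r(a)s(b).
\end{equation}
This equals $y_{ab}-1$ when $a$ is in zone 1, $y_{ab}-s(b)$ when $a$ is in zone 2 or 3, and $y_{ab}$ when $a$ is in zone 4. Therefore
\begin{equation}\label{eq:cases}
\delta_{ab}=\begin{cases}
-1&\text{if $a,b$ share an odd zone and $b$ precedes $a$,}\\
1&\text{if $a,b$ share an even zone and $a$ precedes $b$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
In particular, an order is sorted if and only if all $\delta_{ab}$ vanish.

Let $G$ be a face of $G_0$. A pair $a\prec b$ is \emph{settled} on $G$ if $\delta_{ab}=0$ throughout $G$. By~\eqref{eq:delta}, the product $r(a)s(b)$ is then affine on $G$. An element is \emph{odd} (\emph{even}) if it occupies only odd (even) zones in the orders of $G$. An \emph{odd gate} consists of two odd elements that are consecutive in the list and never share a zone. An \emph{even gate} is defined in the same way. A gate is \emph{closed} if every pair containing one of its elements is settled. All these properties pass to subfaces.

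\begin{lemma}\label{lem:rules}
Let $G$ be a face of $G_0$. Each of the following conditions defines a face of $G$:
\begin{enumerate}
\item[(a)] a given element lies in a prescribed set of zones;
\item[(b)] $r(a)=s(b)$ for a given settled pair $a\prec b$, and likewise $r(a)=1-s(b)$;
\item[(c)] $\delta$ vanishes on all pairs containing an element of a given gate.
\end{enumerate}
Moreover, the following holds on $G$ for every pair $a\prec b$.
\begin{enumerate}
\item[(d)] If $a$ or $b$ is even, or a closed odd gate stands between them in the list, then $\delta_{ab}\ge0$. If $a$ or $b$ is odd, or a closed even gate stands between them in the list, then $\delta_{ab}\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The indicators of the four zones are the affine functions $y_{a\alpha}$, $y_{\alpha a}-y_{\beta a}$, $y_{\beta a}-y_{\gamma a}$ and $y_{\gamma a}$.

(b) The indicator of $r(a)\ne s(b)$ is $r(a)+s(b)-2r(a)s(b)$, which is affine on $G$.

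(c) Let $u\prec v$ be the gate. Then $\delta_{uv}=0$ and $s(u)+s(v)=r(u)+r(v)=1$. So the sums
\begin{align*}
\delta_{eu}+\delta_{ev}&=y_{eu}+y_{ev}-2y_{e\alpha}-r(e) &&(e\prec u),\\
\delta_{ue}+\delta_{ve}&=y_{ue}+y_{ve}-y_{u\alpha}-y_{v\alpha}-s(e) &&(v\prec e)
\end{align*}
are affine. By~\eqref{eq:cases}, all terms on the left are nonpositive for an odd gate and nonnegative for an even gate. Setting the sums to zero defines a face and makes every term vanish.

(d) The assertions about odd and even elements follow from~\eqref{eq:cases}. Suppose that a closed odd gate stands between $a$ and $b$, and that $a,b$ share an odd zone. This zone contains an element $u$ of the gate. Since $\delta_{au}=\delta_{ub}=0$, the three elements occur in the order $a,u,b$. Hence $\delta_{ab}\ne-1$. The case of an even gate is symmetric.
\end{proof}

As a first application we treat projections.

\begin{lemma}\label{lem:proj}
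For every $n\in\N$, the polytope $\BQP(n)$ is a projection of a face of $\LOP(m)$ for some $m<n+7\sqrt n+9$.
\end{lemma}

\begin{proof}
Let $g=\lceil\sqrt n\,\rceil$. List the groups $\{a_{i1},\dots,a_{ig}\}$ for $i=0,\dots,g$, and insert four further elements between every two consecutive groups. With the markers, there are $g^2+5g+3<n+7\sqrt n+9$ elements.

Confine each inserted quadruple to the zones $1,3,2,4$, respectively. It then consists of an odd gate and an even gate. Close all these gates. By Lemma~\ref{lem:rules}(d), any two elements of different groups form a settled pair. We may therefore impose $r(a_{i-1,j})=s(a_{ij})$ for $i,j\in[g]$. Denote the common value by $z_{ij}$.

The sorted orders in the resulting face realize all values of the $g^2$ bits $z_{ij}$. For $i\le i'$ the product $z_{ij}z_{i'j'}=r(a_{i-1,j})s(a_{i'j'})$ is affine. It remains to keep any $n$ of these bits.
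\end{proof}

The leading term in Lemma~\ref{lem:proj} is optimal, since the dimensions must satisfy $\binom m2\ge\binom{n+1}2$. The stable set polytope of a graph on $n$ vertices is a projection of the face of $\BQP(n)$ on which $x_ix_j=0$ for all edges $ij$. So it, too, is a projection of a face of a linear ordering polytope on $n+O(\sqrt n)$ elements. Lemma~1 of~\cite{Maks17}, credited there to Fiorini, uses $2n$ elements for this purpose.

The face in Lemma~\ref{lem:proj} leaves the order free among elements of one group that share a zone. For an affine equivalence we need to settle every pair.

\begin{theorem}\label{thm:upper}
For every $n\in\N$,
\[
m(n)\le n+3\left\lceil\frac{n-1}{5}\right\rceil+5<\frac{8n}{5}+7.
\]
\end{theorem}

The first bound is smaller than $2n$ for all $n\ge18$. A linear excess over $n$ cannot be avoided.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon>0$ such that $m(n)\ge(1+\varepsilon)n$ for every $n\in\N$.
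\end{theorem}

Thus the largest Boolean quadric polytope among the faces of $\LOP(m)$ has at least $5m/8-O(1)$ variables, compared with $\lfloor m/2\rfloor$ in~\cite{Maks17}, and at most $m/(1+\varepsilon)$ variables.

\section{Proof of Theorem~\ref{thm:upper}}

Since $m(1)=2$, assume $n\ge2$ and put $k=\lceil(n-1)/5\rceil$. First let $n=5k+1$. Take the list
\[
c_0,d_0,\quad u_1,v_1,c_1,d_1,\quad u_2,v_2,c_2,d_2,\quad\dots,\quad u_{2k},v_{2k},c_{2k},d_{2k},\quad c_{2k+1}.
\]
With the markers it has $8k+6$ elements. We pass from $G_0$ to successively smaller faces.

\emph{Gates.} By Lemma~\ref{lem:rules}(a), we can give $u_t$ and $v_t$ the parity of $t$, and $c_t$ the opposite parity. Every pair consisting of an odd and an even element is then settled. By Lemma~\ref{lem:rules}(b), we can impose
\[
r(u_{2j-1})=s(u_{2j}),\quad r(u_{2j-1})=1-s(v_{2j}),\quad r(v_{2j-1})=1-s(u_{2j}),\qquad j\in[k].
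\]
Put $p_j=r(u_{2j-1})$. The labels $(s,r)$ of $u_{2j-1},v_{2j-1},u_{2j},v_{2j}$ are now
\[
(p_j,p_j),\quad(1-p_j,1-p_j),\quad(p_j,1-p_j),\quad(1-p_j,p_j).
\]
Hence each $W_t=\{u_t,v_t\}$ is a gate with the parity of $t$. Close all the gates by Lemma~\ref{lem:rules}(c).

Lemma~\ref{lem:rules}(d) shows that the following pairs are settled as well.
\begin{enumerate}
\item[(i)] The pairs $d_i\prec d_j$ with $j\ge i+2$. The gates $W_{i+1}$ and $W_{i+2}$ stand between them.
\item[(ii)] All pairs $c_t\prec c_{t'}$. Either the two elements have opposite parities, or the gate $W_{t+1}$ stands between them and has their common parity.
\item[(iii)] The pairs $d_i\prec c_t$ with $i\le t-2$ and the pairs $c_t\prec d_i$ with $i\ge t+1$. The gate $W_{t-1}$, respectively $W_{t+1}$, stands between them and has the parity of the element $c_t$.
\end{enumerate}

\emph{Variables.} Using (i) and Lemma~\ref{lem:rules}(a),(b), impose
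\begin{gather*}
r(d_{i-1})=s(d_{i+1}),\qquad i\in[2k-1],\\
s(d_0)=s(d_1)=r(d_{2k-1})=r(d_{2k})=0.
\end{gather*}
Call the resulting face $G$. Put $q_i=r(d_{i-1})$ and $h_t=s(c_t)$. The label $r(c_t)$ equals $h_t$ or $1-h_t$, according to the parity of $c_t$. Every label on $G$ is now a constant, or one of the variables
\[
p_1,\dots,p_k,\qquad q_1,\dots,q_{2k-1},\qquad h_0,\dots,h_{2k+1},
\]
or the complement of such a variable. There are $5k+1=n$ variables, and each is affine on $G$. For any choice of their values, the sorted order with the corresponding labels satisfies all conditions imposed so far.

\emph{Products.} We check that the product of any two variables is affine on $G$. Both labels of $u_{2j-1}$ equal $p_j$, and all pairs containing this element are settled. This gives the products $p_jp_{j'}$ and $p_jh_t$. It also gives $p_jq_i$, because $d_{i-1}\prec u_{2j-1}$ or $u_{2j-1}\prec d_{i+1}$.

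For $i<j$, the product $q_iq_j=r(d_{i-1})s(d_{j+1})$ is affine by (i). The products $h_th_{t'}$ are affine by (ii). Finally, $q_ih_t$ is affine by (iii): use the pair $d_{i-1}\prec c_t$ if $i\le t-1$, and the pair $c_t\prec d_{i+1}$ if $i\ge t$.

\emph{The remaining pairs.} It now follows from~\eqref{eq:delta} that \emph{every} $\delta_{ab}$ is affine on $G$. Each of them also has a constant weak sign, by Lemma~\ref{lem:rules}(d). Indeed, either the pair contains an odd or even element, or it consists of two elements $d_i,d_j$ with a closed gate between them. Consequently
\[
F=\{y\in G:\delta_{ab}=0\text{ for all }a\prec b\}
\]
is a face. It consists of exactly the $2^n$ sorted orders described above. On $F$ we have
\begin{gather*}
y_{a\alpha}=(1-s(a))(1-r(a)),\qquad y_{a\beta}=1-s(a),\qquad y_{a\gamma}=1-s(a)(1-r(a)),\\
y_{ab}=y_{a\alpha}+r(a)s(b)\qquad(a\prec b),
\end{gather*}
and the comparisons between markers are constant. All coordinates are polynomials of degree at most two in the variables, so $F$ is affinely equivalent to $\BQP(n)$.

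For general $n$, omit $5k+1-n\le4$ of the $2k+2$ elements $c_t$, together with their variables $h_t$. The argument for the other elements and variables does not use them. There remain $n$ variables and $n+3k+5$ elements. The second inequality of the theorem follows from $k\le(n+3)/5$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Suppose that the theorem is false. Since $m(n)>n$, there is an infinite sequence of values of $n$ along which $m=m(n)=n+o(n)$. All asymptotic notation refers to this sequence.

A face equivalent to $\BQP(n)$ consists of distinct orders $\pi_x$ of $[m]$, indexed by $x\in\{0,1\}^n$. Any two of them are adjacent, because the graph of $\BQP(n)$ is complete~\cite{Padberg}. The coordinates $y_{ab}(x)$ are multilinear polynomials of degree at most two, and together with $1$ they span all such polynomials. These assumptions survive if we fix $o(n)$ variables or complement some variables. After fixing variables, we again write $n$ for the number of free ones.

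We first show that almost every element has its own variable, which places it before or after one fixed element. We then show that almost every element is also moved by a second variable. This will force two elements to occur as neighbours in both possible orders, which the face does not allow.

A \emph{literal} is a function $x_i$ or $1-x_i$. An affine function from the cube to $\{0,1\}$ is a constant or a literal. Parts (a) and (b) of the next lemma are standard; the bound on the number of variables in (b) goes back to Nisan and Szegedy~\cite{NS}.

\begin{lemma}\label{lem:boolean}
\begin{enumerate}
\item[(a)] A nonzero affine function that vanishes on at least half of the cube vanishes on exactly half, and depends on at most two variables.
\item[(b)] A $0/1$-valued polynomial of degree at most two depends on at most four variables. Flipping any one of them changes its value on at least half of the cube. Its mean is a multiple of $1/4$.
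\item[(c)] The order induced by $\pi_x$ on a set $T\subseteq[m]$ depends on at most $8|T|$ variables.
\end{enumerate}
\end{lemma}

\begin{proof}
By Erd\H os's form of the Littlewood--Offord lemma~\cite{Erdos}, an affine function depending on exactly $j\ge1$ variables vanishes on at most a fraction $2^{-j}\binom{j}{\lfloor j/2\rfloor}$ of the cube. This gives (a).

In (b), the derivative with respect to a relevant variable is a nonzero affine function. By (a), flipping this variable changes the value with probability at least $1/2$. The sum of these probabilities, the total influence, is at most the degree by Parseval's identity. The mean is a multiple of $1/4$ because the multilinear coefficients are integers.

For (c), fix $x$. A flip that changes the order on $T$ reverses one of its pairs of consecutive elements. By (b), at most $4|T|$ flips do so. Each relevant variable does so for at least half of all $x$, and averaging gives the bound.
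\end{proof}

\begin{lemma}\label{lem:pivot}
After fixing $o(n)$ variables and complementing some others, we can find an element $\mu$ and a set $R\subseteq[m]\setminus\{\mu\}$, and index the free variables by $R$, so that $y_{a\mu}=x_a$ for all $a\in R$.
\end{lemma}

\begin{proof}
\emph{Choice of $\mu$.} Two orders of the face with a common initial set $I$ agree on $I$ or on its complement. Otherwise, exchanging their tails gives two other orders with the same sum of coordinate vectors, contrary to adjacency (compare~\cite{Young}). It follows that either all orders of the face with initial set $I$ agree on $I$, or they all agree on its complement. Indeed, if two of them differ on $I$, then every third one differs on $I$ from one of these two.

Given $x$, take the shortest nonempty initial set $I$ of $\pi_x$ for which the second alternative holds. Let $\mu$ be its last element. The first alternative holds for $I\setminus\{\mu\}$, so the pair $(\mu,I)$ determines $x$. Hence there are an element $\mu$ and a set $X$ of density at least $1/m$ in the cube on which the map
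\[
x\mapsto(f_a(x))_{a\ne\mu},\qquad f_a=y_{a\mu},
\]
is injective.

Let $V_a$ be the set of variables on which $f_a$ depends, and put $K=n^{1/4}$. At most $4m/K=o(n)$ variables belong to more than $K$ sets $V_a$. Fix them so that $X$ retains density at least $1/m$, and redefine $f_a$ and $V_a$ on the subcube. Let $U$ be the set of $a$ for which the mean of $f_a$ is not $1/2$. Let $B$ be the set of the other $a$ for which $f_a$ is not a literal. We show that $|U|+|B|=o(n)$.

\emph{The set $U$.} We may assume $|U|\ge n^{4/5}$. Let $Z(x)$ count the $a\in U$ for which $f_a$ takes its less likely value. The mean of $Z$ is at most $|U|/4$, and one flip changes $Z$ by at most $K$. The bounded differences inequality~\cite{McD} gives, for large $n$,
\[
\Pr\bigl(Z>3|U|/8\bigr)\le\exp\left(-\frac{2(|U|/8)^2}{nK^2}\right)<\frac1{2m}.
\]
Counting the possible images of the points of $X$ with $Z\le3|U|/8$, we obtain
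\[
\frac{2^n}{2m}\le 2^{m-|U|}\,2^{H(3/8)|U|},
\]
where $H$ is the binary entropy function. As $H(3/8)<1$, this gives $|U|=o(n)$.

\emph{The set $B$.} For $a\in B$ and $\theta\in\{0,1\}$, let $L_a^\theta\subseteq\R^{V_a}$ be spanned by the differences of points of $\{0,1\}^{V_a}$ at which $f_a=\theta$. By Lemma~\ref{lem:boolean}(a), either $L_a^0=L_a^1=\R^{V_a}$, or $f_a$ is a parity of two variables (possibly complemented). In both cases $L_a^0+L_a^1=\R^{V_a}$.

Take $a,b\in B$ with $V_a\cap V_b=\varnothing$. Consider the bilinear form
\[
Q(\xi,\eta)=y_{ab}(x+\xi+\eta)-y_{ab}(x+\xi)-y_{ab}(x+\eta)+y_{ab}(x),
\]
which does not depend on $x$. The function $y_{ab}$ is constant on each of the product sets $\{f_a=1,f_b=0\}$ and $\{f_a=0,f_b=1\}$. Therefore
\begin{equation}\label{eq:Q}
Q(L_a^1,L_b^0)=Q(L_a^0,L_b^1)=0.
\end{equation}
For the same reason, $Q$ vanishes between any of these four spaces and any coordinate direction outside $V_a\cup V_b$. So $y_{ab}$ is a function of $V_a\cup V_b$ plus a function of the other variables. The second summand is constant, again by constancy on the product sets.

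Call the pair \emph{mixed} if $Q(\R^{V_a},\R^{V_b})\ne0$. If it is not mixed, then $y_{ab}$ is a polynomial in $V_a$ plus a polynomial in $V_b$. All such coordinates lie in a common space of dimension at most $16m$.

If the pair is mixed, then~\eqref{eq:Q} shows that $f_a$ and $f_b$ are both parities and that $Q(L_a^\theta,L_b^\theta)\ne0$ for some $\theta$. Colour the pair with such a $\theta$. The affine function $y_{ab}(x)-y_{ab}(\mathbf 1-x)$ vanishes on $\{f_a\ne f_b\}$. This set is half of the cube, and its indicator depends on four variables. By Lemma~\ref{lem:boolean}(a), the affine function is zero. Choose a variable $z_a\in V_a$ for each parity $f_a$. On $\{f_a=f_b=\theta\}$, the coordinate $y_{ab}$ is a nonconstant function of $z_a,z_b$ that is invariant under complementing both. Thus it is $z_a\oplus z_b$ or its complement.

Suppose that the three pairs in $\{a,b,e\}$ have the same colour $\theta$. On $\{f_a=f_b=f_e=\theta\}$, the triple $(y_{ab},y_{be},y_{ea})$ then takes all four values of some fixed parity. One of them is $(0,0,0)$ or $(1,1,1)$, contrary to transitivity. Every two-colouring of the edges of a complete graph on six vertices has a monochromatic triangle, so the graph of mixed pairs has no clique of size six. By Tur\'an's theorem it has at most $2|B|^2/5$ edges.

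Only $O(Km)$ pairs have $V_a\cap V_b\ne\varnothing$. Counting the dimension of the span of all coordinates now gives
\[
\binom{n+1}{2}\le\binom m2-\frac{|B|^2}{10}+O(Km).
\]
Hence $|B|=o(n)$.

All remaining $f_a$ are literals. If they involve $n'$ different variables, injectivity on $X$ gives $2^n/m\le2^{n'+|U|+|B|}$. So $n'=n-o(n)$. Choose one element for each of these variables, complement the variable if necessary, and fix all other variables.
\end{proof}

From now on $|R|=n$. The set $E=[m]\setminus R$ contains $\mu$ and has $o(n)$ elements. We record two consequences of Lemma~\ref{lem:pivot}.

\begin{enumerate}
\item[(A)] \emph{For distinct $d,b\in R$, the restriction of $y_{db}$ to $x_d=x_b=1$ depends on at most one variable. If $y_{db}$ contains a monomial $x_ax_b$ with $a\notin\{d,b\}$, then this restriction is a literal of $x_a$.}

Indeed, $y_{db}$ is constant on $x_d=1$, $x_b=0$. So each of its quadratic monomials contains $x_d$ or $x_b$, and the restriction is affine. Write the terms containing $x_a$ as $x_a(\lambda+\lambda_dx_d+\lambda_bx_b)$. The same constancy gives $\lambda+\lambda_d=0$, so the coefficient of $x_a$ in the restriction is $\lambda_b$.

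\item[(B)] \emph{Let the face be the set of maximizers of $\sum_{a<b}w_{ab}y_{ab}$, and put $w_{ba}=-w_{ab}$. If $a,b\in R$ and $a$ immediately precedes $b$ in some $\pi_x$, then $w_{ab}>0$.}

Indeed, transposing $a$ and $b$ changes no comparison with $\mu$. These comparisons determine a vertex of the face, so the new order lies outside the face.
\end{enumerate}

For $T\subseteq[m]$, let $D(T)$ be the set of $a\in R$ such that the order on $T$ depends on $x_a$. We have $|D(T)|\le8|T|$. If $\mu\in T$, then $T\cap R\subseteq D(T)$.

Given $P\subseteq R$, put $T=E\cup P$. Let $C_P$ be the subcube on which $x_a=1$ for $a\in P$ and $x_a=0$ for $a\in D(T)\setminus P$. The order on $T$ is constant on $C_P$. The elements of $T$ cut the part of the order before $\mu$ into at most $|T|$ \emph{gaps}. These gaps contain exactly the elements $a\in R\setminus D(T)$ with $x_a=1$.

Let $a\in R\setminus D(T)$, and let $e\in T$ precede $\mu$. On $C_P$, the coordinate $y_{ae}$ vanishes when $x_a=0$. So $y_{ae}=x_a\ell_e$, where $\ell_e$ is a constant or a literal of another variable. If $e$ precedes $e'$, then $\ell_e\le\ell_{e'}$. Distinct literals are incomparable, so all nonconstant $\ell_e$ coincide. When $x_a=1$, there are therefore two possibilities:
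\begin{itemize}
\item $a$ always lies in the same gap $g_0(a)$;
\item there are an element $c(a)\in R\setminus D(T)$, $c(a)\ne a$, and two distinct gaps $g_0(a),g_1(a)$, such that $a$ lies in $g_\theta(a)$ when $x_{c(a)}=\theta$.
\end{itemize}
In the second case we call $c(a)$ the \emph{controller} of $a$ with respect to $P$.

\begin{lemma}\label{lem:control}
There is a set $P\subseteq R$ of size $o(n)$ with respect to which $n-o(n)$ distinct elements are controllers.
\end{lemma}

\begin{proof}
Put $R_1=R\setminus D(E\cup D(E))$, so that $|R_1|=n-o(n)$. For distinct $a,b\in R_1$, draw an arc $a\to b$ if some $y_{db}$ with $d\notin\{a,b\}$ contains the monomial $x_ax_b$.

Consider first the gaps and controllers of $C_\varnothing$. We claim that distinct $a,b\in R_1$ with $g_0(a)=g_0(b)$ are joined by an arc in at least one direction. This is clear if one controls the other. Otherwise they are neighbours when $x_a=x_b=1$ and all other variables are zero. Then $w_{ab}\ne0$ by (B).

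The monomial $x_ax_b$ must therefore occur in some $y_{de}$ with $\{d,e\}\ne\{a,b\}$. If $y_{ab}$ does not contain it, this follows from the spanning property. If $y_{ab}$ contains it, this follows because the objective function in (B) is constant on the face.

Suppose that $\{d,e\}$ is disjoint from $\{a,b\}$. No comparison of $\mu$ with an element outside $\{a,b\}$ depends on $x_a$ or $x_b$; in particular, $d,e\ne\mu$. If $y_{d\mu}\ne y_{e\mu}$ at some point, then $y_{de}$ stays constant as we vary $x_a,x_b$ from that point, so it cannot contain $x_ax_b$. Hence $y_{d\mu}=y_{e\mu}$ identically. At least one of $d,e$ then belongs to $E$, and the other belongs to $E\cup D(E)$. Now $y_{de}$ does not depend on $x_a$, by the definition of $R_1$. This contradiction proves the claim.

Partition $R_1$ into at most $|E|$ classes according to $g_0$. In a class of size $j$, some vertex receives arcs from at least $(j-1)/2$ others. Put it into $P$, remove it and these other vertices, and repeat. This selects at most $\log_2(j+1)$ vertices of the class. Every vertex of $R_1\setminus P$ has an arc into $P$, and concavity gives
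\[
|P|\le|E|\log_2(1+n/|E|)=o(n).
\]

Now consider $C_P$, and write $D=D(E\cup P)$. Take any of the $n-o(n)$ elements $a\in R_1\setminus D(E\cup D)$. It lies outside $D$, and hence outside $P$. So some $y_{db}$ with $b\in P$ and $d\ne a$ contains $x_ax_b$. Since $b\in D$ and the order on $E\cup D$ does not depend on $x_a$, we have $d\in R\setminus D$. By (A), when $x_d=1$ the position of $d$ relative to $b$ is a literal of $x_a$ on $C_P$. Thus $c(d)=a$.
\end{proof}

Fix such a set $P$, put $T=E\cup P$, and work on $C_P$. Choose a set $R_2$ of $n-o(n)$ elements on which $c$ is defined and injective. The \emph{type} of $a\in R_2$ is the ordered pair $(g_0(a),g_1(a))$. Call $a,b\in R_2$ \emph{independent} if $a,b,c(a),c(b)$ are all distinct. Independent elements have two further properties.

\begin{enumerate}
\item[(C)] \emph{The two gaps of $a$ and the two gaps of $b$ do not strictly alternate.}

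Otherwise, for $x_a=x_b=1$, the coordinate $y_{ab}$ would depend on both $x_{c(a)}$ and $x_{c(b)}$, contrary to (A).

\item[(D)] \emph{If $a,b$ have the same type $(\Delta,\Gamma)$, then they are never neighbours in the gap $\Gamma$.}

Let $x_a=x_b=1$. The coordinate $y_{ab}$ takes different values at $(x_{c(a)},x_{c(b)})=(0,1)$ and $(1,0)$. By (A), it is a literal of one of these two variables. So the order of $a,b$ inside $\Delta$ is opposite to their order inside $\Gamma$. They are neighbours in $\Delta$ when all other free variables are zero. If they were also neighbours in $\Gamma$, then (B) would give both $w_{ab}>0$ and $w_{ba}>0$.
\end{enumerate}

We finish by finding a pair that violates (D). For $a\in R_2$, follow the sequence $a_1=c(a)$, $a_2=c(a_1),\dots$ up to the first $a_j$ such that $a_j\notin R_2$ or $g_0(a_j)\ne g_1(a)$. Such a term exists: by injectivity, a sequence that stays in $R_2$ returns to $a$. Put
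\[
t(a)=a_j,\qquad S(a)=\{a,a_1,\dots,a_j\}.
\]
If all variables indexed by $S(a)$ equal $1$, then $a$ lies in $g_1(a)$. For $1\le i<j$, the element $a_i$ lies in $g_1(a_i)\ne g_0(a_i)=g_1(a)$. Thus the only other member of $S(a)$ that can share the gap of $a$ is $t(a)$.

Every element $e$ belongs to at most three sets $S(a)$. There is at most one $a$ with $e=a$ and at most one with $e=a_1$. If $e=a_i$ with $i\ge2$, then $g_1(a)=g_0(c^{-1}(e))$, where the inverse is taken in $R_2$. In this case $a$ is recovered by walking backwards from $c^{-1}(e)$ until the value of $g_0$ changes.

It follows that $t(a)\in R_2$ for all but $o(n)$ elements $a\in R_2$. For these elements put $S^+(a)=S(a)\cup\{c(t(a))\}$. Every element belongs to at most six sets $S^+(a)$, so at most $15n$ pairs of these sets intersect. By Tur\'an's theorem, at least $(1-o(1))n/31$ of them are pairwise disjoint. Keep only the corresponding elements $a$. Members of different sets $S(a)$ are now independent.

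By (C), the unordered pairs $\{g_0(a),g_1(a)\}$ of the retained elements form an outerplanar graph on the gaps. It has at most $2|T|$ edges, so at most $4|T|=o(n)$ types occur. For large $n$, four retained elements $a^1,a^2,a^3,a^4$ have the same type $(\Delta,\Gamma)$.

Let $x^*$ be the point of $C_P$ whose free variables equal $1$ exactly on $\bigcup_iS(a^i)$. At $x^*$, the gap $\Gamma$ contains the four elements $a^i$, possibly some of the $t(a^i)$, and nothing else. Number the $a^i$ from left to right. We claim that any $t=t(a^i)$ strictly between $a^2$ and $a^3$ also has type $(\Delta,\Gamma)$.

Since $g_0(t)\ne\Gamma$, we have $g_1(t)=\Gamma$ and $x^*_{c(t)}=1$. Choose $a\in\{a^1,a^2\}$ and $b\in\{a^3,a^4\}$, both different from $a^i$. They are independent of $t$. Order the gaps from left to right and assume $\Gamma<\Delta$; the other case is the mirror image. In what follows we vary only $x_{c(a)}$, $x_{c(b)}$ and $x_{c(t)}$.

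At $x^*$ we have $y_{at}=1$. Setting $x_{c(a)}=0$ moves $a$ to $\Delta$ and gives $y_{at}=0$. By (A), $y_{at}=x_{c(a)}$. So $t$, when placed in $g_0(t)$, follows $a$ placed in $\Gamma$ and precedes $a$ placed in $\Delta$. Hence
\[
\Gamma<g_0(t)\le\Delta.
\]
At $x^*$ we also have $y_{bt}=0$, and setting $x_{c(t)}=0$ gives $y_{bt}=1$. By (A), $y_{bt}=1-x_{c(t)}$. So $b$ placed in $\Delta$ precedes $t$ placed in $g_0(t)$. This gives $\Delta\le g_0(t)$ and proves the claim.

All elements from $a^2$ to $a^3$ in $\pi_{x^*}$ therefore have the same type. The two ends belong to different sets $S(a^i)$, so some two neighbours in this stretch also belong to different sets. These neighbours are independent, which contradicts (D).\qed

\end{document}
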